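# Batch Normalization Avoids Rank Collapse with a Sharp Constant for Light- and Heavy-Tailed Initializations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch normalization is known to keep the average rank of a deep random linear network of width $d$ at $\Omega(\sqrt d)$. The known proof needs bounded weights, a weak parametric branch, and two unproved hypotheses on the invariant distribution of the hidden representations. We remove both hypotheses and determine the stable rank to first order, for weights that need not be Gaussian or even have a mean. In all but a vanishing fraction of the layers, it equals $(1+o(1))\sqrt{\theta d}$, where $\theta$ is an explicit moment ratio of one row of weights. Finite variance gives $\theta\to1$, with or without skip connections. A tail index $\alpha<2$ gives $\theta\to\alpha/2$ at standard residual strengths, so heavy tails lower the rank by a constant factor and do not collapse it. The proof tracks a robust notion of volume, taken from M-estimation of scatter.

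## 1 Introduction and related work

A long product of random matrices maps most inputs close to a single line. In a deep network this appears as rank collapse, and it makes training difficult [2, 19]. Batch normalization (BN) [9] counteracts it.

The result closest to ours is due to Daneshmand, Kohler, Bach, Hofmann and Lucchi [7]. They view the hidden representations of a linear residual BN network as a Markov chain and bound the depth-averaged stable rank from below by $\sqrt{(1-\alpha_{\rm reg})d}$. Their weights are bounded and symmetric, and their parametric branch is sufficiently weak. They assume that the invariant distribution is unique. To reach $\Omega(\sqrt d)$, they also assume that its regularity constant $\alpha_{\rm reg}$ does not grow with $d$.

Other analyses use rotation-invariant weights. For Gaussian weights, Yang et al. [21] treat infinite width. At finite width, approximate orthogonality is proved in [6] under an assumed lower bound on the smallest singular value, and closeness to the mean-field prediction in [10] under a mixing assumption. Meterez et al. [15] need neither assumption, but take Haar orthogonal weights and batch size equal to width. Soleymani et al. [20] use chosen orthogonal weights to show that BN amplifies small singular values exponentially. We know of no published unconditional bound of order $\sqrt d$ for general i.i.d. weights.

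### 1.1 On weight distributions and volume growth

Without normalization, the role of the weight law is well studied. Cohen and Newman [5] treat products of matrices with stable entries, and Nguyen [16] proves universality results for Lyapunov exponents. Wide networks with stable weights have non-Gaussian limits [18]. For Gaussian products, Li et al. [13] describe the spectrum by a Burgers equation.

We follow the volume spanned by a fixed set of samples. Log-determinants already serve as potentials for normalization layers in [11, 15]. Without rotation invariance, however, the expected change of the log-determinant depends on how the samples are spread over the neurons, and it can be negative when a few neurons dominate. Heavy tails can create such neurons. We therefore measure volume by the optimal value of a robust scatter problem, in the spirit of Maronna [14] and Lewis [12]. This value increases when a dominant neuron passes its mass to the others.

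### 1.2 Contributions

**(i)** We prove the $\sqrt d$ bound of [7] with no hypothesis on the invariant distribution. We extend it to unbounded weights, to networks without skip connections, and to inputs of rank $2\sqrt d$. A matching upper bound and the limiting spectrum hold in typical layers.

**(ii)** We determine how the rank depends on the weight law. Finite variance suffices for the value $\sqrt d$. Tail index $\alpha<2$ gives $\sqrt{\alpha d/2}$ instead.

## 2 Background and preliminaries

**Network description.** We use the model of [7]. For an input $X\in\mathbb R^{d\times N}$, let

$$H_{\ell+1}=\mathrm{BN}(H_\ell+\gamma W_\ell H_\ell),\qquad H_0=X,\qquad \mathrm{BN}(H)=\operatorname{diag}(M(H))^{-1/2}H, \tag{1}$$

where $M(H)=HH^\top/N$. The value $\gamma=\infty$ means $H_{\ell+1}=\mathrm{BN}(W_\ell H_\ell)$.

**Definition 1 (Admissible initialization).** All weights are i.i.d. copies of a symmetric variable $w\not\equiv0$ whose law $\mathcal P$ does not depend on $d$. The law has a tail index $\alpha\in(0,2]$ in the following sense. For $\alpha<2$, $\mathbb P(|w|>x)$ is regularly varying with index $-\alpha$. For $\alpha=2$, $\mathbb E[w^2\mathbf 1_{|w|\le x}]$ is slowly varying, which includes every law of finite variance. In addition, one of the following holds.

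- **(A)** $\mathcal P$ has a bounded density, and $d^{-c_\star}\le\gamma\le\infty$ for an arbitrary fixed $c_\star>0$.
- **(B)** $\mathcal P$ is supported in $[-B,B]$, and $0<\gamma\le1/(2Bd)$. So that the first layer is defined, $X$ has rank $d$ or rows of equal nonzero length.

Case (B) contains the setting of [7]. Case (A) contains Gaussian, uniform, Student, Cauchy and all symmetric stable weights.

**Rank notions.** Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M(H)$. After a BN layer they sum to $d$. As in [7], the soft rank and the stable rank are

$$\operatorname{rank}_\tau(H)=\#\{i:\lambda_i\ge\tau\},\qquad r(H)=\frac{(\sum_i\lambda_i)^2}{\sum_i\lambda_i^2}. \tag{2}$$

**The rank constant.** Let $A=(a_{ij})$ be the matrix $W+\gamma^{-1}I$ with each row scaled to unit length, and let $b_{ij}=a_{ij}^2$. Define

$$\rho=\mathbb E b_{11},\qquad \delta=1-\rho^2,\qquad \kappa=1-\mathbb E\sum_j b_{1j}^2,\qquad \theta=\kappa/\delta. \tag{3}$$

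## 3 Batch normalization sets the rank to $\sqrt{\theta d}$

### 3.1 Main result

**Theorem 1 (Informal).** *Let the initialization be admissible and $\operatorname{rank}(X)\ge2\sqrt{\theta d}$. Almost surely, all layers outside a set of upper density $o(1)$ satisfy*

$$r(H_\ell)=(1+o(1))\sqrt{\theta d},\qquad \operatorname{rank}_\tau(H_\ell)\ge(2-o(1))\sqrt{\theta d}\quad\text{for }\tau=o(\sqrt d). \tag{4}$$

*The errors vanish as $d\to\infty$, uniformly in $\gamma$, $N$ and $X$.*

Theorem 10 and Corollary 11 in Appendix D give the formal statement. They also show that the eigenvalues of order $\sqrt d$ number about $2\sqrt{\theta d}$ and follow a rescaled Marchenko–Pastur law of ratio one.

**Assumptions and scope.** A linear network cannot increase rank, so the condition on $X$ is optimal to first order for (4). Some condition like (A) or (B) is needed too. With $\pm1$ weights and $\gamma=\infty$, some layer eventually has a weight matrix of rank one. The theorem concerns long-run frequencies of layers and gives no rate in $d$. At a fixed threshold $\tau$, it bounds the soft rank only from below.

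### 3.2 Comparison with the earlier guarantee

In the setting of [7], Theorem 1 gives average stable rank at least $(1-o(1))\sqrt d$, and this value is exact in typical layers. The soft-rank bound improves from $(1-\tau)^2\sqrt{(1-\alpha_{\rm reg})d}$ for $\tau<1$ to $(2-o(1))\sqrt d$ for all $\tau=o(\sqrt d)$.

The uniqueness hypothesis cannot simply be verified on the whole state space. In case (B), every matrix $\mathbf 1v^\top$ with $|v|^2=N$ is a fixed point of (1). There are thus infinitely many invariant distributions of rank one, and an unconditional proof must show that the chain avoids them.

## 4 The role of the tails

**Proposition 2.** *For admissible initializations and large $d$, we have $c\le\theta\le1$ with $c=c(\mathcal P,c_\star)>0$. Moreover, uniformly in $\gamma$:*

*(a) if $\alpha=2$, then $\theta\to1$;*

*(b) if $\alpha<2$ and $\gamma\ge d^{-1/2}$, then $\theta\to\alpha/2$.*

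The proof is in Appendix B. For example, without skip connections, uniform weights give stable rank about $\sqrt d$ and Cauchy weights about $\sqrt{d/2}$. The moment limit behind (b) is classical for self-normalized sums. It also appears in the spectra of heavy-tailed correlation matrices [8].

A heuristic explains the constant. Consider $k$ samples that carry the spectrum. Normalization raises their log-determinant by about $2\kappa(k/r-1)$ per layer, while sampling noise lowers it by about $\delta k^2/(2d)$. Balance gives

$$\frac1r=\frac1k+\frac{k}{4\theta d}, \tag{5}$$

and the right side is smallest at $k=2\sqrt{\theta d}$. With heavy tails, a few inputs dominate each neuron, which reduces $\kappa$.

## References

[1] N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[2] N. Bjorck, C. Gomes, B. Selman, K. Weinberger. Understanding batch normalization. NeurIPS, 2018.

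[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] L. Breiman. The strong law of large numbers for a class of Markov chains. *Ann. Math. Statist.* 31, 1960.

[5] J. E. Cohen, C. M. Newman. The stability of large random matrices and their products. *Ann. Probab.* 12, 1984.

[6] H. Daneshmand, A. Joudaki, F. Bach. Batch normalization orthogonalizes representations in deep random networks. arXiv:2106.03970.

[7] H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. arXiv:2003.01652.

[8] J. Heiny, J. Yao. Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations. *Ann. Statist.* 50, 2022.

[9] S. Ioffe, C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. ICML, 2015.

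[10] A. Joudaki, H. Daneshmand, F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.

[11] A. Joudaki, H. Daneshmand, F. Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. NeurIPS, 2023.

[12] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.

[13] M. Li, J. de Dios Pont, M. Nica, D. M. Roy. Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product. arXiv:2606.30831.

[14] R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4, 1976.

[15] A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. Rätsch, H. Daneshmand. Towards training without depth limits: batch normalization without gradient explosion. arXiv:2310.02012.

[16] H. H. Nguyen. Asymptotic Lyapunov exponents for large random matrices. *Ann. Appl. Probab.* 27, 2017.

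[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] S. Peluchetti, S. Favaro, S. Fortini. Stable behaviour of infinitely wide deep neural networks. AISTATS, 2020.

[19] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. arXiv:1312.6120.

[20] A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775.

[21] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. arXiv:1902.08129.

# Appendix

## A Preliminaries

Throughout, $d$ is large. Constants $c,C>0$ depend only on $\mathcal P$ and $c_\star$, and $\tilde O$ hides powers of $\log d$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_3$ for Schatten norms. Symbols introduced inside a proof are local to it.

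For $\ell\ge1$, the state $U_\ell=H_\ell/\sqrt N$ has unit rows. Given a state $U$ with rows $u_j$, put

$$M=UU^\top,\qquad S=U^\top U,\qquad p=d^{-2}\sum_{j,l}M_{jl}^2=1/r,\qquad \omega=d^{-2}\sum_{j,l}M_{jl}^4 .$$

Then $\max(p^2,1/d)\le\omega\le p$ and $\|S\|_F=d\sqrt p$. A superscript $+$ denotes the next state, and $\mathbb E$ averages over one layer. If $a_i$ is row $i$ of $A$, then $u_i^+=U^\top a_i/\sqrt{q_i}$ with $q_i=a_i^\top Ma_i\le d$.

Every one-step quantity that we average is even in each $a_i$. We may therefore multiply each row by an independent sign. Given $(b_{ij})$, all signs of $A$ are then independent and uniform, and $\mathbb E_\pm$ averages over them. We use hypercontractivity [17, Thm. 9.21]: a polynomial $f$ of degree $n$ in the signs satisfies $\|f\|_{L^q}\le(q-1)^{n/2}\|f\|_{L^2}$ for $q\ge2$.

For a symmetric matrix $P$, let $[P]_i=\sum_{j\ne l}a_{ij}a_{il}P_{jl}$. Define

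$$\xi_i=q_i-1=[M]_i,\qquad \chi_i=\sum_{j\ne l}b_{ij}b_{il},\qquad \sigma_i^2=\mathbb E_\pm\xi_i^2=2\sum_{j\ne l}b_{ij}b_{il}M_{jl}^2\le2\chi_i .$$

Note that $\kappa\le\delta$ and $\delta/2\le1-\rho\le\delta$. Invariance under simultaneous permutations of rows and columns gives, for $j\ne l$,

$$\sum_i\mathbb Eb_{ij}=1,\quad \sum_i\mathbb Eb_{ij}^2=1-\kappa,\quad \sum_i\mathbb E\chi_ib_{ij}=\kappa,\quad \sum_i\mathbb Eb_{ij}b_{il}=\frac{\kappa}{d-1}. \tag{6}$$

Consequently,

$$\sum_i\mathbb E[P]_i[Q]_i=\frac{2\kappa}{d-1}\sum_{j\ne l}P_{jl}Q_{jl},\qquad \sum_i\mathbb E\xi_i^2=2\kappa dp+O(\delta). \tag{7}$$

We also have, with $0/0=0$,

$$\mathbb E\sigma_j^2+\sum_i\mathbb Eb_{ij}\sigma_i^2\le C\delta\sqrt p,\qquad \sum_i\mathbb E[\sigma_i^4/\chi_i]\le C\delta d\,\omega. \tag{8}$$

In the first bound, exchangeability makes the coefficient of $M_{ln}^2$ at most $C\delta/d$ when $j\in\{l,n\}$, and at most $C\delta/d^2$ otherwise. It remains to use $\sum_lM_{jl}^2=u_j^\top Su_j\le d\sqrt p$. The second bound follows from $\sigma_i^4\le4\chi_i\sum_{j\ne l}b_{ij}b_{il}M_{jl}^4$.

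Finally, let $Y=\sum_iY_i$ be a sum of independent centered symmetric matrices. Expanding, and using $\operatorname{Tr}(PQPQ)\le\operatorname{Tr}(P^2Q^2)$, gives

$$\begin{aligned}\mathbb E\operatorname{Tr}Y^4&\le\sum_i\mathbb E\|Y_i\|_F^4+3\Big\|\sum_i\mathbb EY_i^2\Big\|\,\mathbb E\|Y\|_F^2,\\ \mathbb E\|Y\|_F^4&\le\sum_i\mathbb E\|Y_i\|_F^4+3(\mathbb E\|Y\|_F^2)^2.\end{aligned} \tag{9}$$

## B Initialization consequences

Beyond symmetry, the main proof uses two properties of the weights. Each neuron passes enough of its mass through small weights, and $A$ is rarely close to singular.

**Lemma 3.** *Let $s=\alpha/8$ and $b=b_{12}$. There is a constant $C_0$ such that:*

*(a) $\mathbb E\min\{yb,(yb)^{2s}\}\le C\,\mathbb E[yb\,\mathbf 1_{yb\le1}]$ for $1\le y\le\sqrt d$;*

*(b) $\mathbb P(\sigma_{\min}(A)\le ud^{-C_0})\le\delta d^{-1}u^{c}$ for $0<u\le1$.*

*Proof.* (a) By Karamata's theorem, $L(x)=\mathbb E[w^2\mathbf 1_{w^2\le x}]$ is regularly varying with index $1-\alpha/2<1-3s$. Potter's bound [1, Thm. 1.5.6] gives $L(2^nx)\le C2^{n(1-3s)}L(x)$ for all $n\ge0$ and large $x$. Summing over dyadic ranges of $w^2/x$, we obtain

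$$\mathbb E\min\{w^2/x,(w^2/x)^{2s}\}\le CL(x)/x. \tag{10}$$

Write $b=w^2/(w^2+\Theta)$, where $w=W_{12}$ is independent of $\Theta$. Condition on $\Theta\ge cd$ and put $x=\Theta/y$. Always $yb\le w^2/x$, and on $\{w^2\le x\}$ we have $w^2/(2x)\le yb\le1$. Thus (10) proves the conditional version of (a).

In case (B), $\Theta\ge(\gamma^{-1}-B)^2\ge cd$ always. In case (A), $\mathbb P(\Theta<cd)\le e^{-cd}$. Also $\delta\ge c/(1+\gamma^{-2})\ge d^{-C}$, as one sees on the event $\{|W_{11}|\le C,\ |W_{12}|\ge c\}$. The left side of (a) is at least $\mathbb Eb\ge\delta/(2d)$, so the exceptional event is negligible.

(b) In case (B), $\|\gamma W\|\le1/2$, so $\sigma_{\min}(A)\ge1/3$. In case (A), let $T=W+\gamma^{-1}I$. The inner product of a row of $T$ with a fixed unit vector has density at most $C\sqrt d$. If $\sigma_{\min}(T)\le v$, some row lies within $\sqrt d\,v$ of the span of the others. Hence $\mathbb P(\sigma_{\min}(T)\le v)\le Cd^2v$. Since $\mathbb E|w|^{\alpha/2}<\infty$, also $\mathbb P(\|T\|_F\ge1/v)\le d^Cv^{\alpha/2}$. The claim follows from $\sigma_{\min}(A)\ge\sigma_{\min}(T)/\|T\|_F$ and $\delta\ge d^{-C}$. ∎

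*Proof of Proposition 2.* Lemma 3(a) with $y=2$ gives

$$\kappa=\mathbb E\sum_jb_{1j}(1-b_{1j})\ge\tfrac{d-1}2\,\mathbb E[b\mathbf 1_{b\le1/2}]\ge c\delta .$$

(a) For fixed $\varepsilon\in(0,1)$,

$$\mathbb E\min(w^2/x,1)^2\le\frac{\varepsilon L(x)+L(x/\varepsilon)-L(\varepsilon x)}x+\mathbb P(w^2>x/\varepsilon).$$

By slow variation and (10), the left side is $o(L(x)/x)$. Conditioning on $\Theta$ as above gives $\mathbb Eb^2=o(\mathbb Eb)$.

Now $\delta-\kappa=\operatorname{Var}b_{11}+(d-1)\mathbb Eb^2$. Setting $W_{1j}$ to zero changes $b_{11}$ by at most $b_{1j}$ if $j\ne1$. For $j=1$, the squared change is at most
$$C\min\Big\{1,\ W_{11}^2\Big/\Big(\gamma^{-2}+\sum_{l\ge2}W_{1l}^2\Big)\Big\}.$$
Exchanging $W_{11}$ and $W_{12}$ shows that this has mean at most $C\mathbb Eb$. The Efron–Stein inequality [3, Thm. 3.1] bounds the variance by the sum of these mean squared changes. Hence $\delta-\kappa\le2d\,\mathbb Eb^2+C\mathbb Eb=o(\delta)$.

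(b) Here $d^{-1}\sum_{j\ge2}W_{1j}^2\to\infty$ in probability, so $\rho\to0$. Integration by parts and Potter's bound give, for $n=1,2$ and $x\to\infty$,

$$\mathbb E\Big(\frac{w^2}{w^2+x}\Big)^n\sim\mathbb P(w^2>x)\int_0^\infty\frac{n\,v^{n-1-\alpha/2}}{(1+v)^{n+1}}\,dv .$$

The integral for $n=2$ is $1-\alpha/2$ times the one for $n=1$. Thus $(d-1)\mathbb Eb^2\to1-\alpha/2$, so $\kappa\to\alpha/2$, while $\delta\to1$. ∎

From now on we use $\kappa\asymp\delta$ without comment.

## C Main theorem: warm-up analysis

As in [7], we first study how one layer changes the Frobenius norm. We also need a few related quantities. Write $\operatorname{av}(f)=d^{-1}\sum_jf_j$ and $\Delta=S^+-S$.

**Lemma 4.** *The following hold at every state.*

*(i) $\|\mathbb Eu_i^+u_i^{+\top}-\rho u_iu_i^\top\|_F\le C\delta p^{1/4}$. Hence $\mathbb E(1-\langle u_i^+,u_i\rangle^2)\le C\delta$.*

*(ii) With $\Gamma=\sum_i\mathbb E\xi_i^2u_i^+u_i^{+\top}$,*
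$$\mathbb E\Delta=-\tfrac{2\kappa}{d-1}(S^2-S)+\Gamma,\qquad \|\Gamma\|_F\le C\delta d\,\omega^{3/4},\qquad \|\mathbb E\Delta\|_1\le C\delta dp.$$

*(iii) $\mathbb Ep^+\le p+C\delta\omega$.*

*(iv) $\mathbb E\omega^+\le(1-\kappa)\omega+C\delta(p^2+1/d)$.*

*(v) For symmetric $Q$ with $\|Q\|\le1$, put $f_j=u_j^\top Qu_j$, $f_i^+=u_i^{+\top}Qu_i^+$ and $\bar f_i=\sum_jb_{ij}f_j$. Define $g$ likewise from a second such matrix. Then $\mathbb E\operatorname{av}((f^+-\bar f)^2)\le C\delta p$, and*
$$\mathbb E\operatorname{av}(f^+g^+)=\operatorname{av}(fg)-\tfrac{\kappa d}{d-1}\big(\operatorname{av}(fg)-\operatorname{av}(f)\operatorname{av}(g)\big)+O(\delta p).$$

*Proof.* Let $y_i=U^\top a_i$. We use the identity $u_i^+u_i^{+\top}=(1-\xi_i)y_iy_i^\top+\xi_i^2u_i^+u_i^{+\top}$.

(i) We have $\mathbb Ey_iy_i^\top=\rho u_iu_i^\top+\frac{1-\rho}{d-1}(S-u_iu_i^\top)$. For symmetric $Y$ with $\|Y\|_F\le1$,
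$$|\mathbb E\xi_iy_i^\top Yy_i|=|\mathbb E\xi_i[UYU^\top]_i|\le(2\kappa\,\mathbb E\sigma_i^2)^{1/2}.$$
Now apply (8) to this term and to the $\xi_i^2$ term.

(ii) The formula and the trace-norm bound follow from (6) and (7). Let $Y\succeq0$ with $\|Y\|_F\le1$. Splitting at $q_i=1/2$ gives $\xi_i^2u_i^{+\top}Yu_i^+\le2\xi_i^2y_i^\top Yy_i+4\xi_i^4$. By hypercontractivity, Cauchy–Schwarz, (6) and (8),

$$\langle Y,\Gamma\rangle\le C\sum_i\mathbb E\Big[\sigma_i^2\sum_jb_{ij}u_j^\top Yu_j+\sigma_i^4\Big]\le C\delta d\Big(\sqrt\omega\,\Big(\frac1d\sum_j(u_j^\top Yu_j)^2\Big)^{1/2}+\omega\Big).$$

The tensor $\mathsf T=d^{-1}\sum_ju_j^{\otimes4}$ has Euclidean norm $|\mathsf T|=\sqrt\omega$. The inner average is $\langle Y\otimes Y,\mathsf T\rangle\le\sqrt\omega$, which bounds $\|\Gamma\|_F$.

(iii) The rows of $U^+$ are independent, so (i) gives $\mathbb E\|\Delta-\mathbb E\Delta\|_F^2\le C\delta d$. By (ii), both $\langle S,\mathbb E\Delta\rangle$ and $\|\mathbb E\Delta\|_F^2$ are at most $C\delta d^2\omega$. Expand $\|S+\Delta\|_F^2$.

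(iv) Fix a unit vector $e$ and a row $i$. Put $c_j=\langle u_j,e\rangle$, $Y=\langle y_i,e\rangle$, $\bar c=\sum_jb_{ij}c_j^2$ and $v=\sum_{j\ne l}b_{ij}b_{il}c_j^2c_l^2$. We have

$$\langle u_i^+,e\rangle^4\le Y^4(1-2\xi_i+8\xi_i^2)+\langle u_i^+,e\rangle^4\mathbf 1_{q_i<1/2}.$$

Here $\mathbb E_\pm Y^4=\sum_jb_{ij}^2c_j^4+3v$ and $\mathbb E_\pm Y^4\xi_i^2\le C\bar c^2\sigma_i^2$. Moreover,
$$|\mathbb E_\pm Y^4\xi_i|=|\mathbb E_\pm(Y^2-\bar c)(Y^2+\bar c)\xi_i|\le C\sqrt v\,\bar c\,\sigma_i .$$
Use $\bar c^2\le\sum_jb_{ij}c_j^4$ and average over $i$ with (6) and (8):

$$\langle\mathbb E\mathsf T^+,e^{\otimes4}\rangle\le\big\langle(1-\kappa+C\delta\sqrt p)\mathsf T+C\delta d^{-2}S\otimes S+\mathsf R,\ e^{\otimes4}\big\rangle .$$

The remainder $\mathsf R=d^{-1}\sum_i\mathbb E[\mathbf 1_{q_i<1/2}(u_i^+)^{\otimes4}]$ has norm at most $C\delta p$ by Chebyshev's inequality. Since $\mathbb E\mathsf T^+$ is itself a mixture of tensors $e^{\otimes4}$, we may substitute it for $e^{\otimes4}$. This gives $|\mathbb E\mathsf T^+|\le(1-\kappa)\sqrt\omega+C\delta p$. Square this bound using convexity, and add the variance of $\mathsf T^+$, which is at most $C\delta/d$ by (i).

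(v) We have $f_i^+-\bar f_i=[UQU^\top]_i-\xi_if_i^+$ and $\|UQU^\top\|_F\le\|S\|_F$. So (7) gives the first bound. Next, $\mathbb E_\pm(f_i^+-\bar f_i)=-\mathbb E_\pm\xi_i(f_i^+-\bar f_i)$. By Cauchy–Schwarz, its mean absolute value, averaged over $i$, is $O(\delta p)$. Hence $\mathbb E\operatorname{av}(f^+g^+)=\mathbb E\operatorname{av}(\bar f\bar g)+O(\delta p)$, and (6) finishes the proof. ∎

Put $m=\sqrt{\theta d}\,p$ and $\iota=\kappa/\sqrt{\theta d}$. For a large enough constant $C_1$, parts (iii) and (iv) show that $\Upsilon=\sqrt{\theta d}\,(p+C_1\omega)$ satisfies

$$\mathbb E\Upsilon^+\le\Upsilon+C\iota(1+\Upsilon^2). \tag{11}$$

## D Main theorem: Proof

We encode the spectrum in the probability measure

$$\nu=\frac1d\sum_i\lambda_i\,\boldsymbol\delta_{\lambda_i\sqrt{\theta/d}},$$

where $\boldsymbol\delta_x$ is the point mass at $x$. Its mean is $m$. Let $\nu_*$ have density $\frac2\pi\sqrt{x(2-x)}$ on $[0,2]$.

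*Proof sketch.* The volume of $k$ samples is bounded above, so its average drift is nonpositive. This gives an inequality for every invariant distribution that the chain actually visits. As $d\to\infty$, the inequality says that $m$ has mean at most one. Invariance gives a Burgers-type equation for $\nu$. A Lyapunov function for this equation then forces $\nu=\nu_*$ and $m=1$.

### The change in volume

Let $k=\lfloor2\sqrt{\theta d}\rfloor$, $\eta=(\log d)^{-48}$ and $\eta_0=\eta^{1/s-1}$. Define

$$\phi(x)=\eta_0x+\frac\eta s\big((1+x/\eta)^s-1\big). \tag{12}$$

For $V\in\mathbb R^{d\times k}$ of rank $k$, with rows $v_j$, the robust log-volume is

$$\Psi(V)=\min_{g\in GL_k(\mathbb R)}\Big\{\sum_j\phi(|g^\top v_j|^2)-\log\det(gg^\top)\Big\}. \tag{13}$$

Since $\eta_0x\le\phi(x)\le2x$, it differs from $\log\det V^\top V$ by at most a constant depending on $d$. It does not decrease when rows are scaled up. Finally, put

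$$t=\frac{\log d}{\sqrt d},\qquad \psi_i=\min(\xi_i^2,t\chi_i),\qquad \Pi(U)=\frac kd\sum_i\mathbb E\psi_i. \tag{14}$$

**Lemma 5.** *Let $\beta_i=\min(1/q_i,3)$ and $\tilde V=\operatorname{diag}(\sqrt{\beta_i})AV$. For every state $U$ and every $V$ of rank $k$,*

$$\mathbb E\Psi(\tilde V)-\Psi(V)\ge\frac{\Pi(U)}{1+\epsilon_p}-4\kappa-\epsilon_p\delta, \tag{15}$$

*where $\epsilon_p=Cp^{1/4}+o(1)$ and the $o(1)$ depends only on $d$, $\mathcal P$ and $c_\star$.*

The proof is postponed to Appendix E. The bound holds however close $U$ is to a low-rank matrix.

**Definition 2 (Balanced distribution).** An invariant distribution $\pi$ is balanced if the right side of (15) has nonpositive mean under $\pi$.

**Lemma 6.** *If $\operatorname{rank}(X)\ge k$, then almost surely every weak limit point of $L^{-1}\sum_{\ell=1}^L\boldsymbol\delta_{U_\ell}$ is invariant and balanced.*

*Proof.* The state space is compact. At each state all $q_i$ are almost surely positive, so the chain is Feller. As in [4], the martingale strong law, applied to a countable dense set of continuous functions, shows that limit points are invariant.

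Fix $k$ linearly independent columns of $X$, and let $V_\ell$ be the same columns of $U_\ell$. Then $V_{\ell+1}=\operatorname{diag}(q_i^{-1/2})AV_\ell$ has rank $k$, and $\Psi(V_{\ell+1})\ge\Psi(\tilde V_\ell)$. Since $1/d\le\beta_i\le3$, we have
$$|\Psi(\tilde V_\ell)-\Psi(V_\ell)|\le C_d(1+|\log\sigma_{\min}(A)|).$$
By Lemma 3(b), these increments have uniformly bounded conditional second moments. Their partial sums are bounded above because $\Psi(V_\ell)$ is. By the martingale strong law, the time average of the right side of (15) has nonpositive upper limit. That function is continuous in $U$, and the claim follows. ∎

### Consequences of balance

Consider any sequence of balanced distributions with $d\to\infty$, where $\gamma$ and $N$ may vary. We write $\mathbf E$, $O_P$ and $o_P$ with respect to them. For $z>0$, put
$$\lambda=z\sqrt{d/\theta},\qquad Q=\lambda(S+\lambda I)^{-1}.$$
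Constants in this section may depend on $z$. Let $\mathcal W(U,Y)$ be the variance of $u_j^\top Yu_j$ over a uniform index $j$.

**Lemma 7.** *We have $\omega=O_P(1/d)$ and $\mathcal W(U,Q)+\mathcal W(U,Q^2)=o_P(1)$. The pairs $(\nu,m)$ are tight. Every limit in law satisfies $\int x\,d\nu\le m$ and $\mathbf Em\le1$.*

*Proof.* Let $\tilde p=d^{-2}\sum_{j\ne l}\min(M_{jl}^2,t)$. Hypercontractivity and the Paley–Zygmund inequality give
$$\mathbb E_\pm\psi_i\ge c\min(\sigma_i^2,t\chi_i)\ge c\sum_{j\ne l}b_{ij}b_{il}\min(M_{jl}^2,t).$$
Thus $\Pi\ge c\delta\sqrt d\,\tilde p$, and balance yields $\mathbf E\tilde p\le C/\sqrt d$. By Cauchy–Schwarz, $p\le1/d+\tilde p+\sqrt{\omega\tilde p/t}$. Apply invariance to $\log(\omega+R/d)$. Concavity, Lemma 4(iv) and $\tilde p\le\sqrt\omega$ give

$$\mathbf E\frac{\omega}{\omega+R/d}\le C\,\mathbf E\frac{p^2+1/d}{\omega+R/d}\le C\Big(\frac1R+\frac1{\sqrt R}+\frac1{\log d}\Big).$$

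So $d\omega$ is tight. Hence $m$ and $\nu$ are tight, $\Upsilon=m+o_P(1)$, and $\mathbf Ep\to0$.

Next, $\psi_i\ge\xi_i^2-\xi_i^4/(t\chi_i)$. By (7) and (8), $\Pi/(4\kappa)\ge m-o_P(1)$. Balance and Fatou's lemma give $\mathbf Em\le1$ in the limit. The bound $\int x\,d\nu\le m$ follows from lower semicontinuity.

It remains to bound $\mathcal W$. Run the stationary chain for $n=\lceil R/\kappa\rceil$ steps, with $R\ge1$ fixed. For fixed $0\preceq Y\preceq I$, apply Lemma 4(v) to $Y-d^{-1}\operatorname{Tr}(YS)I$. This gives $\mathbb E\mathcal W(U^+,Y)\le(1-\kappa)\mathcal W(U,Y)+C\delta p$. Therefore
$$\mathbf E\mathcal W(U_n,Q_0^j)\le e^{-R}+o(1),\qquad j=1,2.$$

Stop (11) when $\Upsilon$ first exceeds $d^{1/8}$. Since $\Upsilon_0$ is tight and $n\iota d^{1/4}\to0$, this happens within $n$ steps with probability $o(1)$. By Lemma 4(ii), the predictable part of $S_n-S_0$ thus has Frobenius norm $O_P(d^{5/8})$. Its martingale part has second moment at most $CRd$.

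Finally, $Q_n-Q_0=-(S_n+\lambda I)^{-1}(S_n-S_0)Q_0$ and $Q_n^2-Q_0^2=Q_n(Q_n-Q_0)+(Q_n-Q_0)Q_0$. So replacing $Q_0^j$ by $Q_n^j$ changes $\mathcal W(U_n,\cdot)^{1/2}$ by at most
$$d^{-1/2}\|S_n^{1/2}(Q_n^j-Q_0^j)\|_F\le2\|S_n-S_0\|_F/\sqrt{\lambda d}=o_P(1).$$
Use stationarity and let $R\to\infty$. ∎

### The limiting spectral equation

Define

$$K(z)=\int\frac{d\nu(x)}{x+z},\qquad \mathcal B(z)=-(2m-K)\,zK'-2z(zK)'. \tag{16}$$

The term $zKK'$ is the Burgers term known for unnormalized products [13]. The other terms come from BN.

**Lemma 8.** *For every limit $(\nu,m)$, all $z_1,\dots,z_n>0$ and every $f\in C^1(\mathbb R^n)$,*

$$\mathbf E\sum_a\partial_af\big(K(z_1),\dots,K(z_n)\big)\,\mathcal B(z_a)=0. \tag{17}$$

*Proof.* **Expansion.** Fix $z$ and put $E=\lambda^{-1}Q^{1/2}\Delta Q^{1/2}$. Since $\sqrt{\theta d}\,K=\operatorname{Tr}(I-Q)$,

$$\sqrt{\theta d}\,(K^+-K)=\operatorname{Tr}\big(QE(I+E)^{-1}\big)=\operatorname{Tr}(QE)-\operatorname{Tr}(QE^2)+O(\|E\|_3^3). \tag{18}$$

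To bound the remainder, diagonalize $E$ and use $I+E\succeq Q$. In the same way, the left side equals $\operatorname{Tr}(QE)+O(\|E\|_F^2)$.

By Lemma 4(ii), $\|\mathbb EE\|_F\le C\delta(\sqrt p+\sqrt d\,\omega^{3/4})=o_P(\delta)$. Let $\Delta_c=\Delta-\mathbb E\Delta$. Lemma 4(i), (9) and $\|\mathbb ES^+\|\le Cd\sqrt p$ give
$$\mathbb E\|\Delta_c\|_F^2\le C\delta d,\qquad \mathbb E\operatorname{Tr}\Delta_c^4\le C\delta d^2\sqrt p,\qquad \mathbb E\|\Delta_c\|_F^4\le C\delta d^2.$$
By Cauchy–Schwarz, $\mathbb E\|\Delta_c\|_3^3\le C\delta d^{3/2}p^{1/4}$. Hence $\mathbb E\|E\|_3^3=o_P(\delta)$.

The averages of $u_j^\top Qu_j$ and $u_j^\top Q^2u_j$ are $c_1=zK$ and $c_2=-z^2K'$. By Cauchy–Schwarz with weights $\chi_i$, (6), (8) and Lemma 4(v),
$$\Big|\sum_i\mathbb E\xi_i^2(u_i^{+\top}Q^2u_i^+-c_2)\Big|\le C\delta d\sqrt\omega\sqrt{p+\mathcal W(U,Q^2)}=o_P(\delta\lambda).$$
Therefore Lemma 4(ii) and (7) give
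$$\mathbb E\operatorname{Tr}(QE)=-2\kappa z(zK)'-2\kappa mzK'+o_P(\delta).$$

For the quadratic term, put $P_i=\mathbb Eu_i^+u_i^{+\top}$. Independence of the rows gives
$$\mathbb E\operatorname{Tr}(QE^2)=\lambda^{-2}\sum_i\Big(\mathbb E(u_i^{+\top}Qu_i^+)(u_i^{+\top}Q^2u_i^+)-\operatorname{Tr}(Q^2P_iQP_i)\Big)+o_P(\delta).$$
By Lemmas 4(i), 4(v) and 7, this equals $d\lambda^{-2}(1-\rho^2)c_1c_2+o_P(\delta)=-\kappa zKK'+o_P(\delta)$. We conclude that
$$\mathbb EK^+-K=\iota(\mathcal B+o_P(1)).$$

On $\{\Upsilon\le R\}$, the estimates above show that this $o_P(1)$ is bounded. Lemma 4(i) also gives $\mathbb E(\operatorname{Tr}Q^2\Delta_c)^2\le C\delta d$. Together with the first-order form of (18), this yields $\mathbb E(K^+-K)^2\le C_R\delta/d=o(\iota)$ on that set.

**Removing the cutoff.** Since $0\le K\le1/z$ and $|\mathcal B|\le C(1+m)$, it suffices to treat smooth $f$. Write $F=f(K(z_1),\dots,K(z_n))$ and $\varphi=(1-\Upsilon/R)_+$. Let $\nabla$ denote a one-step increment. By (11),
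$$\mathbb E\nabla\varphi\ge-C\iota(1+\Upsilon^2)\mathbf 1_{\Upsilon\le R}/R.$$
This drift has stationary mean zero. Hence $\mathbf E|\mathbb E\nabla\varphi|\le C\iota\,a_d(R)$, where $a_d(R)=\mathbf E[(1+\Upsilon^2)\mathbf 1_{\Upsilon\le R}]/R$. The limit of $\Upsilon$ is integrable, so $\lim_{R\to\infty}\limsup_da_d(R)=0$.

Invariance gives
$$0=\mathbf E[\varphi\nabla F]+\mathbf E[F\nabla\varphi]+\mathbf E[\nabla F\,\nabla\varphi].$$
The second term is $O(\iota a_d(R))$. So is the part of the third term on $\{\Upsilon\ge R\}$, because $\nabla\varphi\ge0$ there. The remaining part is $o(\iota)$ by Cauchy–Schwarz, since $\mathbf E(\nabla\varphi)^2=-2\mathbf E[\varphi\nabla\varphi]=O_R(\iota)$. By Taylor's formula, the first term is $\iota\,\mathbf E[\varphi\sum_a\partial_af\,\mathcal B(z_a)]+o(\iota)$. Divide by $\iota$, let $d\to\infty$, and then let $R\to\infty$. ∎

### Identifying the limit

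**Lemma 9.** *Every limit satisfies $\nu=\nu_*$ and $m=1$ almost surely.*

*Proof.* For $0<v<K(0+)$, put $g(v)=vK^{-1}(v)$, and put $g(v)=0$ for larger $v$. Since $zK(z)$ increases to one as $z\to\infty$, the function $g$ is nonincreasing with values in $[0,1]$. For $\nu_*$, it equals $g_*(v)=(1-v/2)^2$ on $(0,2)$.

Fix $\varepsilon\in(0,1/2)$. Let $\mathsf w=1/g_*$ on $[0,2-\varepsilon]$. Extend $\mathsf w$ continuously so that it is constant on $[2-\varepsilon,4]$ and satisfies $\mathsf w'=-\mathsf w$ beyond. Put $\Phi(v)=\int_0^vu\,\mathsf w(u)\,du$, $f=\mathsf wg$, and
$$\mathcal I=\int_0^\infty\Phi(K(z))\,dz=\int_0^\infty f\,dv\in(0,\infty).$$
Substituting $v=K(z)$ and integrating by parts gives
$$\dot{\mathcal I}:=\int_0^\infty\Phi'(K)\mathcal B\,dz=\int_0^\infty(2m-v)f\,dv-1-\int_0^\infty\mathsf w'g^2\,dv .$$
The integral of $|\Phi'(K)\mathcal B|$ is at most $C_\varepsilon(1+m)$. Apply (17) to $\log(a+\cdot)$ of Riemann sums for $\mathcal I$ over compact intervals. Dominated convergence gives $\mathbf E[\dot{\mathcal I}/(a+\mathcal I)]=0$ for every $a>0$.

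On $[0,2-\varepsilon]$, we have $\mathsf w'g^2+(v-2)f=(1-v/2)((f-1)^2-1)$. On $[4,\infty)$, we have $\mathsf w'g^2\ge-f$. Since $\int_0^2(1-v/2)\,dv=1$, it follows that

$$(2m-2+\varepsilon)\mathcal I-\dot{\mathcal I}\ge D:=\int_0^{2-\varepsilon}(1-\tfrac v2)(f-1)^2dv+\frac12\int_{2-\varepsilon}^\infty(v-2+\varepsilon)f\,dv. \tag{19}$$

Letting $a\downarrow0$ and using $\mathbf Em\le1$, we obtain $\mathbf E[D/\mathcal I]\le\varepsilon$.

By Cauchy–Schwarz, $\mathcal I_0:=\int_0^{2-\varepsilon}f\le2+\sqrt{2D\log(2/\varepsilon)}$. For $v\ge2-\varepsilon$ and $u\in[2-2\varepsilon,2-\varepsilon]$, monotonicity of $g$ gives $f(v)\le4f(u)$. Hence $f(v)\le4\mathcal I_0/\varepsilon$. Splitting the remaining integral at $2-\varepsilon+\sqrt\varepsilon$ yields
$$\mathcal I\le(5\mathcal I_0+2D)/\sqrt\varepsilon\le C\varepsilon^{-2/3}(1+D).$$
So $\mathbf E[D/(1+D)]\le C\varepsilon^{1/3}$.

The first integral in (19) increases as $\varepsilon\downarrow0$, so it vanishes almost surely. Thus $g=g_*$ on $(0,2)$. This determines $K$ on $(0,\infty)$, so $\nu=\nu_*$. Finally, $m\ge\int x\,d\nu_*=1$ and $\mathbf Em\le1$. ∎

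### Proof of the main theorem

Let $\operatorname{dist}$ be the bounded-Lipschitz distance, and let $\nu_\ell$ be the measure $\nu$ at layer $\ell$.

**Theorem 10 (Formal statement of Theorem 1).** *For every $\varepsilon>0$ there is $d_0=d_0(\mathcal P,c_\star,\varepsilon)$ with the following property. Let $d\ge d_0$, let the initialization be admissible, and let $\operatorname{rank}(X)\ge2\sqrt{\theta d}$. Then almost surely*

$$\limsup_{L\to\infty}\frac1L\#\Big\{\ell\le L:\ \Big|\frac{r(H_\ell)}{\sqrt{\theta d}}-1\Big|+\operatorname{dist}(\nu_\ell,\nu_*)\ge\varepsilon\Big\}\le\varepsilon .$$

*Proof.* Suppose the claim fails along a sequence $d\to\infty$. The displayed condition defines a closed set of states. By compactness and Lemma 6, for each such $d$ some balanced distribution gives this set mass at least $\varepsilon$. But $r/\sqrt{\theta d}=1/m$, and Lemmas 7 and 9 show that $(\nu,m)\to(\nu_*,1)$ in probability. This is a contradiction. ∎

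**Corollary 11.** *In the setting of Theorem 10, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $d$, almost surely*

$$\liminf_{L\to\infty}\frac1L\sum_{\ell=1}^Lr(H_\ell)\ge(1-\varepsilon)\sqrt{\theta d},\qquad \liminf_{L\to\infty}\frac1L\sum_{\ell=1}^L\operatorname{rank}_\tau(H_\ell)\ge(2-\varepsilon)\sqrt{\theta d}$$

*for all $\tau\le c_\varepsilon\sqrt d$. Moreover, fix $x_0\in(0,2)$ and take $\tau=x_0\sqrt{d/\theta}$. For large $d$, almost surely all layers outside a set of upper density $\varepsilon$ satisfy*

$$\Big|\frac{\operatorname{rank}_\tau(H_\ell)}{\sqrt{\theta d}}-\frac2\pi\int_{x_0}^2\sqrt{\frac{2-x}x}\,dx\Big|\le\varepsilon .$$

*Proof.* The bound on $r$ is immediate. For $\tau=x_0\sqrt{d/\theta}$, we have $\operatorname{rank}_\tau/\sqrt{\theta d}=\int_{[x_0,\infty)}x^{-1}d\nu$. This functional is continuous at $\nu_*$, and its value there tends to $2$ as $x_0\downarrow0$. ∎

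## E Postponed proof of Lemma 5

In this section $\epsilon_p$ denotes a quantity of the form $Cp^{1/4}+o(1)$ that may change from line to line.

Let $h(x)=x\phi'(x)$. Differentiation shows that $h$ is increasing and concave, with $h(0)=0$ and $h'(0)=1+\eta_0$. It also gives

$$\max(\eta_0,1-\tfrac x\eta)\le\phi'\le1+\eta_0,\quad -\tfrac1\eta\le\phi''\le0,\quad |h''|\le\tfrac2\eta,\quad \frac{xh'}{h}\ge\max(s,1-\tfrac x\eta). \tag{20}$$

Integrating the last inequality, we get for $u>0$

$$\phi(ux)-\phi(x)\ge h(x)\frac{u^s-1}s\ge h(x)\log u. \tag{21}$$

The choice of $\eta_0$ ensures that

$$h(x)\le C\eta\min\{x/\eta,(x/\eta)^s\}\le C\qquad\text{for }x\le12/\eta_0. \tag{22}$$

### Step 1: Choice of basis

We have $\Psi(Vg)=\Psi(V)+\log\det(gg^\top)$, so the left side of (15) is unchanged under $V\mapsto Vg$. The expected objective in (13) for $\tilde V$ is coercive in $gg^\top$. We choose the basis in which $g=I$ minimizes this *expected* objective.

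Put
$$y_i=V^\top a_i,\quad z_i=|y_i|^2,\quad x_j=|v_j|^2,\quad \bar x_i=\sum_jb_{ij}x_j,\quad \zeta_i=z_i-\bar x_i=[VV^\top]_i,\quad \mu=\operatorname{av}(x).$$
Hats denote unit vectors, chosen arbitrarily for zero vectors. Let $G_i=h(\beta_iz_i)\hat y_i\hat y_i^\top$, $G=\sum_iG_i$ and $\Xi=G-I$. The first-order condition is $\mathbb EG=I$. With $\Lambda=\sum_i\phi(\beta_iz_i)-\Psi(\tilde V)$, we have

$$\mathbb E\Psi(\tilde V)-\Psi(V)\ge\sum_i\mathbb E\phi(\beta_iz_i)-\sum_j\phi(x_j)-\mathbb E\Lambda. \tag{23}$$

For a unit vector $e$, let $\bar c_i=\sum_jb_{ij}\langle v_j,e\rangle^2$. We have $\beta_i\ge1/(1+|\xi_i|)$ and $\mathbb E_\pm|\xi_i|\langle y_i,e\rangle^2\le2\sigma_i\bar c_i$. By Jensen's inequality,
$$\mathbb E_\pm\beta_i\langle y_i,e\rangle^2\ge\bar c_i/(1+2\sigma_i)\ge\bar c_i/4.$$
Hence $\mathbb EG=I$ and (20) imply

$$\tfrac16I\preceq V^\top V\preceq\tfrac4{\eta_0}I. \tag{24}$$

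In particular, using (7),

$$x_j,z_i\le4/\eta_0,\qquad \mu=\tilde O(d^{-1/2}),\qquad \sum_i\mathbb E\zeta_i^2=\tilde O(\delta d^{-1/2}). \tag{25}$$

We need a sharper upper bound for the small rows. Since $\beta_i\phi'(\beta_iz_i)\ge\beta_i-9z_i/\eta$,
$$\mathbb E_\pm e^\top G_ie\ge\bar c_i\Big(\frac1{1+2\sigma_i}-\frac{C\bar x_i}\eta\Big)_+ .$$
By (6) and (8), $\sum_i\mathbb Eb_{ij}(1+2\sigma_i)^{-1}\ge(1+Cp^{1/4})^{-1}$ and $\sum_i\mathbb Eb_{ij}\bar x_i\le x_j+2\mu$. Let $V_\circ$ be $V$ with the rows having $x_j>d^{-1/4}$ set to zero. Summing over $i$ gives $\|V_\circ\|^2\le1+\epsilon_p$.

Only $n_\circ=\tilde O(d^{3/4})$ rows were removed, and $\|M^{1/2}V\|_F\le\|V_\circ\|\sqrt d+\|V\|\sqrt{n_\circ}$. Also, $|\beta_i-1|\le\min(2,3|\xi_i|)$, so $k=\operatorname{Tr}\mathbb EG\le(1+\eta_0)\sum_i\mathbb E\bar x_i(1+C\sigma_i)$. These facts yield

$$\operatorname{Tr}(V^\top MV)\le(1+\epsilon_p)d,\qquad \frac k{1+\epsilon_p}\le d\mu\le(1+\epsilon_p)k+d^{1/4}\sum_jx_j^2. \tag{26}$$

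### Step 2: Unequal rows produce a gain

Let $D(x,z)=\phi(z)+\phi'(z)(x-z)-\phi(x)\ge0$. By (6),
$$\mathcal G:=\sum_i\mathbb E\phi(\bar x_i)-\sum_j\phi(x_j)=\sum_{i,j}\mathbb Eb_{ij}D(x_j,\bar x_i).$$
For $z\le2\eta$, we have $D(x,z)\ge x/3-\frac\eta s(1+x/\eta)^s$. Fix a constant $C_2\ge1$ such that this is at least $x/6$ when $x\ge C_2\eta$. Let $J=\{j:x_j>C_2\eta\}$ and $\tilde x=\min(x,C_2\eta)$. Define
$$\mathcal H=\sum_{j\in J}\Big(\delta h(x_j)^2+\sum_{i\ne j}\mathbb Eh(b_{ij}x_j)^2\Big),\qquad \mathcal D=\mathcal H+\delta\sum_j(\tilde x_j-\mu)^2 .$$
We claim that

$$\mathcal G\ge c\,\mathcal D/\eta. \tag{27}$$

On $J$ we have $h(x_j)\ge\eta/2$, so $\delta\sum_J(x_j+x_j^2)=\tilde O(\mathcal H)$. Apply (22) and Lemma 3(a) with $y=x_j/\eta\le\sqrt d$. For the term $\delta h(x_j)^2$, use also $\min\{yb,(yb)^{2s}\}\ge by^{2s}$. This gives
$$\mathcal H\le C\eta\sum_{j\in J}x_j\sum_{i\ne j}\mathbb E[b_{ij}\mathbf 1_{b_{ij}x_j\le\eta}].$$
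On the other hand, $\mathbf 1_{\bar x_i\le2\eta}\ge\mathbf 1_{b_{ij}x_j\le\eta}-\eta^{-1}\sum_{l\ne j}b_{il}x_l$. Therefore
$$\mathcal G\ge\frac{c\mathcal H}\eta-\frac{C\delta\mu}\eta\sum_Jx_j\ge\frac{c\mathcal H}{2\eta}.$$

Next, $|\phi''|\ge c/\eta$ on $[0,C_2\eta]$, so $D(x,z)\ge c(\tilde x-\tilde z)^2/\eta$. Hence
$$\mathcal G\ge\frac c\eta\sum_{i,j,l}\mathbb Eb_{ij}b_{il}(\tilde x_j-\tilde x_l)^2\ge\frac{c\kappa}\eta\sum_j(\tilde x_j-\operatorname{av}(\tilde x))^2 .$$
Finally, $\delta d(\mu-\operatorname{av}(\tilde x))^2\le\delta\mu\sum_Jx_j=o(\mathcal H)$. This proves (27).

Since $\sum_j\tilde x_j^2\le d\mu^2+\mathcal D/\delta$, we obtain the first two bounds below. The third follows from (26) and $\delta k^2/d\le4\kappa$.

$$\delta\sum_jx_j^2=\tilde O(\delta+\mathcal D),\quad \sum_jh(x_j)^2\le(1+o(1))d\mu^2+\frac{C\mathcal D}\delta,\quad \delta d\mu^2\le4\kappa+\epsilon_p\delta+o(\mathcal D). \tag{28}$$

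### Step 3: Normalization produces a gain

Let $f(z)=(z-10z^2/\eta)_+$, which is 1-Lipschitz. We claim that
$$\phi(\beta_iz)\ge\phi(z)-h(z)\xi_i+f(z)\frac{\xi_i^2}{1+|\xi_i|}.$$
If $f(z)=0$, this follows from (21) and $\log\beta_i\ge-\xi_i$. Otherwise, use Taylor's formula with (20) and the elementary bounds
$$\beta_i-1\ge-\xi_i+\frac{\xi_i^2}{1+|\xi_i|},\qquad (\beta_i-1)^2\le\frac{18\xi_i^2}{1+|\xi_i|}.$$
We set $z=z_i$ and estimate the three terms.

First, (20) and (25) give $\sum_i\mathbb E\phi(z_i)\ge\sum_i\mathbb E\phi(\bar x_i)-o(\delta)$.

Second, $|h(z_i)-h(\bar x_i)-(1+\eta_0)\zeta_i|\le2|\zeta_i|(z_i+\bar x_i)/\eta$. Hypercontractivity and (6) give $\sum_i\mathbb E\xi_i^2(z_i+\bar x_i)^2\le C\delta\sum_jx_j^2$. Using $\mathbb E_\pm\xi_i=0$, (7), (25), (26) and (28),
$$\sum_i\mathbb Eh(z_i)\xi_i\le(1+\eta_0)\frac{2\kappa}{d-1}\operatorname{Tr}(V^\top MV)+\tilde O(d^{-1/4})(\delta+\mathcal D)\le2\kappa+\epsilon_p\delta+o(\mathcal D).$$

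Third, $\xi_i^2/(1+|\xi_i|)\ge\psi_i/(1+\sqrt t)$ and $f(z_i)\ge f(\mu)-|\zeta_i|-\sum_jb_{ij}|x_j-\mu|$. Since $\psi_i\le t\chi_i$, Cauchy–Schwarz and (25) give $\sum_i\mathbb E\psi_i|\zeta_i|=o(\delta)$. Similarly,
$$\sum_{i,j}\mathbb E\psi_ib_{ij}|x_j-\mu|\le t\kappa\sum_j|x_j-\mu|\le(\log d)\sqrt{\delta\mathcal D}+o(\mathcal H)=o(\delta)+o(\mathcal D/\eta).$$
Also $f(\mu)=(1-o(1))\mu$.

Combining the three estimates with (26) and (27), we obtain

$$\sum_i\mathbb E\phi(\beta_iz_i)-\sum_j\phi(x_j)\ge\frac\Pi{1+\epsilon_p}-2\kappa-\epsilon_p\delta+\frac{c\mathcal D}\eta. \tag{29}$$

### Step 4: The size of the sampling noise

Put $e_i=|h(\beta_iz_i)-h(z_i)|+|h(z_i)-h(x_i)|$. We first show that

$$\mathcal E:=\sum_i\mathbb Ee_i^2\le C\mathcal D+C\delta\sqrt p+o(\delta). \tag{30}$$

Concavity gives $|h(\beta z)-h(z)|\le|\beta-1|h(z)$. Hence
$$e_i\le3|h(\bar x_i)-h(x_i)|+6|\zeta_i|+3h(x_i)|\xi_i|.$$
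The last two terms are controlled by (25), (8) and (28). For the first, we use subadditivity of $h$.

For $i\notin J$,
$$|h(\bar x_i)-h(x_i)|\le2\sum_{j\ne i}b_{ij}|\tilde x_j-\tilde x_i|+\sum_{j\in J}h(b_{ij}x_j).$$
The mean squares of the first sum total at most $C\mathcal D$. Those of the second total at most $\mathcal H+C\delta d^{-1}(\sum_Jx_j)^2\le C\mathcal H$.

For $i\in J$,
$$|h(\bar x_i)-h(x_i)|\le(1-b_{ii})h(x_i)+h\Big(\sum_{j\ne i}b_{ij}x_j\Big).$$
By (22), $h(x)^2\le Cx$ on the relevant range. So the mean square is at most $C\delta(h(x_i)^2+\mu)\le C\delta h(x_i)^2$. This proves (30).

Now put $G_i^0=h(x_i)\hat v_i\hat v_i^\top$, $h_i=\min(h(x_i),h(z_i))$ and $o_i=\sum_{j\ne i}a_{ij}v_j$. Let $\vartheta_i$ be the angle between $\hat y_i$ and $\hat v_i$. Then $z_i\sin^2\vartheta_i\le|o_i|^2$ and $h_i^2\le(1+\eta_0)^2x_iz_i$. Moreover, $\|\hat y_i\hat y_i^\top-\rho\hat v_i\hat v_i^\top\|_F^2=(1-\rho)^2+2\rho\sin^2\vartheta_i$. Therefore
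$$\|G_i-\rho G_i^0\|_F\le\big((1-\rho)^2h(x_i)^2+2\rho(1+\eta_0)^2x_i|o_i|^2\big)^{1/2}+2e_i .$$
We have $\mathbb E|o_i|^2\le(1-\rho)d\mu/(d-1)$ and $(1-\rho)^2+2\rho(1-\rho)=\delta$. Independence, Minkowski's inequality, (28) and (30) give

$$\mathbb E\|\Xi\|_F^2\le\sum_i\mathbb E\|G_i-\rho G_i^0\|_F^2\le4\kappa+\epsilon_p\delta+C\mathcal D+C\sqrt{\delta\mathcal D}. \tag{31}$$

We also need a directional version. The matrix $(\hat y_i\hat y_i^\top-\hat v_i\hat v_i^\top)^2$ is $\sin^2\vartheta_i$ times the projection onto the span of $\hat y_i$ and $\hat v_i$. The component of $y_i$ orthogonal to $\hat v_i$ is that of $o_i$. Hence
$$h_i^2(\hat y_i\hat y_i^\top-\hat v_i\hat v_i^\top)^2\preceq C(|o_i|^2v_iv_i^\top+x_io_io_i^\top).$$
Since $\mathbb Eo_io_i^\top\preceq\frac\delta{d-1}V^\top V$, every deterministic $0\preceq Y\preceq I$ satisfies

$$\sum_i\mathbb E\|Y^{1/2}(G_i-G_i^0)\|_F^2\le C\mathcal E+C\delta\mu\operatorname{Tr}(VYV^\top). \tag{32}$$

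### Step 5: The cost of the sampling noise

By (23) and (29), it suffices to prove

$$\mathbb E\Lambda\le2\kappa+\epsilon_p\delta+o(\mathcal D/\eta). \tag{33}$$

Take any $g$ in (13). Let $gg^\top$ have eigenvalues $e^{u_a}$ and orthonormal eigenvectors $n_a$, and write matrix entries in this basis. By concavity of $\phi$, the objective for $\tilde V$ at $g$, minus its value at $I$, is at least $\sum_aF_a(u_a)$, where
$$F_a(u)=\sum_i\langle\hat y_i,n_a\rangle^2\big(\phi(e^u\beta_iz_i)-\phi(\beta_iz_i)\big)-u .$$
Each $F_a$ is convex, with $F_a(0)=0$ and $F_a'(0)=\Xi_{aa}$.

**A crude bound.** By (21), $F_a\ge-(G_{aa}-1-\log G_{aa})/s$. By (24), $G_{aa}\ge\sigma_{\min}(A)^2/d^2$. Separating the cases $G_{aa}\ge1/2$ and $G_{aa}<1/2$ gives

$$\Lambda\le C(\log d)\|\Xi\|_F^2+Ck\log_+\big(d^{-C_0}/\sigma_{\min}(A)\big). \tag{34}$$

The last term has mean $o(\delta)$ by Lemma 3(b). If $\mathcal D\ge\delta\sqrt\eta$, then (31) and (34) give $\mathbb E\Lambda=o(\mathcal D/\eta)$, which proves (33).

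**The sharp bound.** Assume now that $\mathcal D<\delta\sqrt\eta$. Then $h(x_j)\le\eta^{1/4}$ for all $j$. By (22), $\|G_i\|_F\le\min(C,\,3\eta^{1/4}+6|\zeta_i|)$. By (25), $\sum_i\mathbb P(|\zeta_i|>\eta^{1/4})=\tilde O(\delta d^{-1/2})$. Together with (32) for $Y=I$ and $\mathbb EG=I$, these bounds give
$$\sum_i\mathbb E\|G_i-\mathbb EG_i\|_F^4\le C\delta\sqrt\eta,\qquad \sum_i\mathbb EG_i^2\preceq C\eta^{1/4}I.$$
So (9) yields $\mathbb E\operatorname{Tr}\Xi^4\le C\delta\eta^{1/4}$ and $\mathbb E\|\Xi\|_F^4\le C\delta$.

Let $\Omega=\{\|\Xi\|\le(\log d)^{-2}\}$. By (34), Markov's inequality and Cauchy–Schwarz,
$$\mathbb E[\Lambda\mathbf 1_{\Omega^c}]\le C\delta(\log d)^5\eta^{1/8}+o(\delta)=o(\delta).$$

Define $Z=\sum_i\min(1-s,4\|G_i\|_F/\eta)\,G_i$ and $\mathcal K=G-Z$, so that $\mathcal K\succeq sG$. Since $h(x)\ge\min(x,\eta)/2$, (20) gives $F_a''(u)\ge e^{-|u|}\mathcal K_{aa}$ for $|u|\le1/\log d$.

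On $\Omega$, we have $\frac s2I\preceq\mathcal K\preceq(1+o(1))I$ and $|F_a'(0)|\le(\log d)^{-2}$. So $F_a$ attains its minimum in $|u|\le1/\log d$, and
$$F_a\ge-(1+o(1))\frac{\Xi_{aa}^2}{2\mathcal K_{aa}}.$$
By Cauchy–Schwarz, $\Xi_{aa}^2/\mathcal K_{aa}\le(\Xi\mathcal K^{-1}\Xi)_{aa}$. The bounds on $\mathcal K$ also give $\mathcal K^{-1}\preceq I+C((1+o(1))I-\mathcal K)\preceq(1+o(1))I+CZ$. Therefore

$$\Lambda\mathbf 1_\Omega\le\tfrac{1+o(1)}2\|\Xi\|_F^2+C\operatorname{Tr}(\Xi^2Z). \tag{35}$$

By (31), the first term has mean at most $2\kappa+\epsilon_p\delta$.

For the second, let $\bar Z=\mathbb EZ$. Then $0\preceq\bar Z\preceq I$ and $\operatorname{Tr}\bar Z\le C\eta^{-1}\sum_jx_j^2=\tilde O(1)$. Independence, (24), (30) and (32) give
$$\mathbb E\operatorname{Tr}(\Xi^2\bar Z)\le C\mathcal E+\tilde O(\delta d^{-1/2})\le\epsilon_p\delta .$$
The map $Y\mapsto\min(1-s,4\|Y\|_F/\eta)Y$ is 2-Lipschitz in Frobenius norm. Hence $\mathbb E\|Z-\bar Z\|_F^2\le4\mathbb E\|\Xi\|_F^2\le C\delta$, and
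$$\mathbb E\operatorname{Tr}\big(\Xi^2(Z-\bar Z)\big)\le(\mathbb E\operatorname{Tr}\Xi^4)^{1/2}(C\delta)^{1/2}=o(\delta).$$
This proves (33), and with it Lemma 5. ∎
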